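\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Nonlinear fixed modules as excitation signals and sensors for generic identifiability of dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known linear module in a dynamic network passes excitation on, but creates none. We study noise-free networks of linear modules, with feedback loops and with partial excitation and measurement, in which $m$ known modules contain an analytic nonlinearity. We assume that these modules are reached and observed through separate parametrized modules with at least $54m^2$ numerator coefficients. Generically, the network response then carries exactly the information of the linearized network with an extra excitation at the output and an extra sensor at the input of each nonlinear module, up to scaling, shifting and relabeling of the extra channels. This ambiguity disappears if the nonlinearities admit no scaling relations, or if their inputs are measured. Signal allocation then reduces to the linear problem, with the extra channels available for free. For example, a generic high-order $m\times m$ plant under suitable decentralized nonlinear control is identifiable from one excitation and one sensor. With linear controllers and no bound on the plant order, $m$ of each are needed.
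\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata-driven} modeling of an interconnected system starts with the choice of the nodes that are excited and the nodes that are measured. Whether this choice determines the unknown modules is the question of network identifiability \cite{Weerts}. If all nodes are measured or all are excited, the generic answer is a condition on vertex-disjoint paths \cite{Hendrickx,Shi}, which has been turned into an allocation method in \cite{Cheng}. Conditions for partial excitation and measurement are given in \cite{Bazanella,Legat,Hansson}.

Dreef et al.\ \cite{Dreef} asked how modules that are known in advance, such as controllers, can be used to save excitation signals. They cover the graph with single-source identifiable multi-rooted graphs (SIMUGs), and excite a root of each. In that work the known modules are linear. This limits what they can contribute: if the model orders are unrestricted, a node with $d$ unknown incoming modules needs $d$ external signals, whatever the known modules are. Many known modules, however, such as valves and limiting amplifiers, are nonlinear. This leads to the question of the present paper: how many excitation signals and sensors is a known nonlinear module worth?

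It is classical that a nonlinear or time-varying regulator can make a closed-loop experiment informative \cite{Gustavsson}, and known time-varying gains in coupled loops are used in \cite{Woo}. Networks with unknown nonlinear edge functions are studied in \cite{Vizuete,Anantharaman}, for acyclic graphs in which all nodes are excited. The closest result is due to Boyd and Chua \cite{BoydChua}. They showed that a linear system connected to \emph{one} static nonlinearity is determined by its input-output map, up to elementary transformations. For several nonlinearities, uniqueness is known for neural networks with particular activation functions \cite{Albertini,Fefferman}, and identification methods exist for parallel branches without feedback \cite{Schoukens}.

We prove a uniqueness theorem for any number $m$ of analytic nonlinearities that interact through a linear network with feedback (Theorem~\ref{th:unique}). It holds for the noise-free response and for almost all parameter values. It requires that the nonlinear modules are reached and observed through separate parametrized modules of sufficiently high order (Assumption~\ref{as:main}). It follows that each nonlinear fixed module is worth one excitation and one sensor, and no more (Theorem~\ref{th:equiv}). The equivalence is exact if the nonlinearities admit no scaling relations or if their inputs are measured. Otherwise it holds up to scaling, shifting and relabeling of the extra channels.

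Sections~\ref{sec:prelim} and \ref{sec:motiv} introduce the setup and the problem. Section~\ref{sec:sep} shows how the contributions of different nonlinear modules can be separated, and Section~\ref{sec:unique} proves the uniqueness theorem. Consequences for allocation and an example follow in Sections~\ref{sec:allo} and \ref{sec:example}.

\textit{Nomenclature:} $q$ is the forward shift, and $I$ is the identity matrix. $T_{\mathcal{A}\mathcal{B}}$ is the submatrix of $T$ with rows $\mathcal{A}$ and columns $\mathcal{B}$, where $\star$ selects all rows or columns. The maximum number of vertex-disjoint paths from $\mathcal{A}$ to $\mathcal{B}$ is $b_{\mathcal{A}\to\mathcal{B}}$. The space of bounded, complex, vector-valued sequences on $\mathbb{Z}$ is $\ell^\infty$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic network setup}
We consider a network with $L$ node signals $w$, described by
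\begin{equation}\label{eq:net}
\begin{aligned}
w&=G(q)w+Rr+\sum_{f=1}^m I_{\star o_f}K_f(q)\,\varphi_f\big(J_f(q)w_{i_f}\big),\\
y&=Cw .
\end{aligned}
\end{equation}
Here $R=I_{\star\Rcal}$ and $C=I_{\Ccal\star}$ select the excited nodes $\Rcal$ and the measured nodes $\Ccal$. The $f$-th term of the sum is a \emph{nonlinear fixed module} from node $i_f$ to node $o_f\ne i_f$. It consists of known filters $J_f,K_f$ and a known static characteristic $\varphi_f$. We assume $m\geq1$ and write $\Ical=\{i_1,\dots,i_m\}$ and $\Ocal=\{o_1,\dots,o_m\}$. Linearization at the origin gives
\[
G_\ell=G+\sum_f\varphi_f'(0)K_fJ_f\,I_{\star o_f}I_{i_f\star},\qquad T=(I-G_\ell)^{-1}.
\]

\begin{defn}[Network model]\label{de:model}
A network model is a system \eqref{eq:net} with real rational transfer functions, in which
\begin{itemize}
\item $G$ is stable and strictly proper, with zero diagonal;
\item $J_f$ is proper, $K_f$ is strictly proper, and both are stable and nonzero;
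\item $\varphi_f$ is real analytic near $0$ and not linear, with $\varphi_f(0)=0$;
\item $T$ is stable.
\end{itemize}
\end{defn}

\begin{defn}[Network model sets]
In the model set $\Mcal$, each entry of $G$ is either fixed (possibly zero) or parametrized. A parametrized entry $G_{ji}$, also called the parametrized edge $(i,j)$, has the form
\[
\frac{\vartheta_1q^{-1}+\dots+\vartheta_{n_b}q^{-n_b}}{1+\vartheta_{n_b+1}q^{-1}+\dots+\vartheta_{n_b+n_a}q^{-n_a}},
\]
with its own coefficients and its own orders $n_b\ge1$, $n_a\geq0$. The vector $\theta$ of all coefficients ranges over a nonempty open set $\Theta$ on which Definition~\ref{de:model} is satisfied. The larger set $\Mcal_\infty$ consists of all network models with the same fixed parts, without a bound on the orders of the parametrized entries.
\end{defn}

\subsection{Response and identifiability}
To separate the linear and the nonlinear part of a network we use the following standard form.

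\begin{defn}[Lur'e system]
A Lur'e system $(M,\psi)$ is given by
\begin{equation}\label{eq:lure}
\begin{bmatrix}y\\ s\end{bmatrix}=\underbrace{\begin{bmatrix}N&A\\ B&D\end{bmatrix}}_{M}\begin{bmatrix}r\\ u\end{bmatrix},\qquad u_f(t)=\psi_f(s_f(t)),
\end{equation}
where $M$ is real rational, proper and stable, $D$ is strictly proper, and each $\psi_f$ is real analytic near $0$ with $\psi_f(0)=\psi_f'(0)=0$. We write $A_f$ for the $f$-th column of $A$ and $B_f$ for the $f$-th row of $B$.
\end{defn}

The network \eqref{eq:net} is the Lur'e system with $\psi_f(s)=\varphi_f(s)-\varphi_f'(0)s$ and
\begin{equation}\label{eq:M}
M=\begin{bmatrix}C\\ J I_{\Ical\star}\end{bmatrix}T\begin{bmatrix}R& I_{\star\Ocal}K\end{bmatrix},
\end{equation}
where $J=\diag(J_f)$ and $K=\diag(K_f)$.

Stable transfer functions are bounded operators on $\ell^\infty$. By the implicit function theorem, \eqref{eq:lure} therefore has a unique small solution for each $r$ in a ball around $0$ in $\ell^\infty$, and this solution is holomorphic in $r$. We call the map $r\mapsto y$ the \emph{response}. Two systems have the same response if these maps agree for all small real inputs. They then agree on every complex ball around $0$ on which both are defined.

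\begin{defn}[Network identifiability]
The set $\Mcal$ is generically identifiable in $\Mcal$ (in $\Mcal_\infty$) if, for almost all $\theta\in\Theta$, every model in $\Mcal$ (in $\Mcal_\infty$) with the same response as the model at $\theta$ has network matrix $G(q,\theta)$.
\end{defn}

\begin{defn}[Augmented network]
The augmented network is the \emph{linear} network with matrix $G_\ell$, excited nodes $\Rcal^+=\Rcal\cup\Ocal$ and measured nodes $\Ccal^+=\Ccal\cup\Ical$. Its response is the transfer matrix $T^+=T_{\Ccal^+\Rcal^+}$. The corresponding model sets are $\Mcal^+$ and $\Mcal^+_\infty$.
\end{defn}

By \eqref{eq:M}, the matrices $M$ and $T^+$ determine each other. Our results rest on the following assumption.

\begin{assumption}\label{as:main}
There are parametrized edges $(v_f,p_f)$ and $(p_f^*,v_f^*)$, $f=1,\dots,m$, and a point $\theta^0\in\Theta$ at which the following hold.
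\begin{enumerate}
\item The $m\times m$ transfer matrices $[T_{i_gp_f}]$ and $[T_{p_f^*o_g}]$ are nonsingular.
\item For every $f$, the transfer vectors $T_{v_f\Rcal}$ and $T_{\Ccal v_f^*}$ and the static gain $B_f(1)$ are nonzero.
\item The modules on these edges have $n_b\geq54m^2$.
\end{enumerate}
\end{assumption}

Principal submatrices of $T$ are nonsingular, since $T(\infty)=I$. The first condition therefore holds in the usual situation: the nodes $i_f$ are distinct and each is entered by a parametrized edge, and the nodes $o_f$ are distinct and each is left by one. The second condition asks that \emph{some} excitation arrives at each of these places, and that \emph{some} sensor sees the effect. One excitation and one sensor can serve all $m$ modules. The fixed linear modules are otherwise arbitrary. The third condition is discussed in Section~\ref{sec:example}.

\section{Motivating example \& Problem statement}\label{sec:motiv}
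Consider an unknown $m\times m$ plant $P$ with input nodes $o_1,\dots,o_m$ and output nodes $i_1,\dots,i_m$, all of whose entries are parametrized. Each loop is closed by a known controller from $i_f$ to $o_f$. Suppose first that the controllers are linear. Every output node has $m$ unknown incoming modules, so identifiability in $\Mcal_\infty$ requires $m$ excitation signals, even if all nodes are measured. By transposition it also requires $m$ sensors.

Now let the controllers be nonlinear, excite only $o_1$, and measure only $i_1$. For an input with two components $x_1^t$ and $x_2^t$, the output contains a mixing product $(x_1x_2)^t$ whose coefficient is
\begin{equation}\label{eq:motiv}
\sum_{f=1}^m\varphi_f''(0)\,A_f(x_1x_2)\,B_f(x_1)\,B_f(x_2).
\end{equation}
Up to known filters, $B_f$ is what a sensor at $i_f$ would report, and $A_f$ is the effect that an excitation at $o_f$ would have. For $m=1$ the factors can be read off up to scaling and delay, as in \cite{BoydChua}. For $m>1$ only the sum is observed. Its terms need not have separate poles, since they belong to one closed loop. Moreover, \eqref{eq:motiv} vanishes for odd characteristics, and it does not show the interaction $D$ between the controllers.

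Our problem is to determine exactly what the response reveals about $M$, for a general network and general characteristics.

\section{Separating the nonlinear modules}\label{sec:sep}
We first show that a sum like \eqref{eq:motiv} generically determines its terms. To this end we sample it on a finite grid that is compatible with multiplication of frequencies. Fix a prime $n$ with $9m^2<n<18m^2$, which exists by Bertrand's postulate, and let $\zeta=e^{2\pi\mathrm{i}/n}$. An \emph{array} is a complex function on $\mathbb{Z}_n^2$, and arrays are multiplied entrywise. An array is \emph{elementary} if it has the form
\begin{equation}\label{eq:elem}
E(\mu,\nu)=\alpha(\mu+\nu)\,\beta(\mu)\,\gamma(\nu).
\end{equation}
Let $X$ be the Zariski closure of the set of elementary arrays. It is irreducible. Let $\Ucal$ be the space of arrays
\[
\chi(\mu,\nu)=\chi^1(\mu)+\chi^2(\nu)+\chi^3(\mu+\nu).
\]
Counting Fourier characters gives $\dim\Ucal=3n-2$. The elementary arrays without zero entries are the image of a homomorphism of algebraic tori. They therefore form a smooth Zariski-open subset of $X$, whose tangent space at $E$ is $E\Ucal$.

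\begin{defn}[Regular tuple]
A tuple $(E_1,\dots,E_m)$ of elementary arrays without zero entries is regular if the following holds for every row and every column of $\mathbb{Z}_n^2$. Whenever $\chi_f\in\Ucal$ and $\sum_fE_f\chi_f$ vanishes outside that row or column, every $\chi_f$ is a multiple of its indicator.
\end{defn}

Applying this property to two different rows shows that, for a regular tuple,
\begin{equation}\label{eq:direct}
\text{the sum } E_1\Ucal+\dots+E_m\Ucal\text{ is direct.}
\end{equation}

\begin{lemma}\label{le:regular}
The regular tuples form a nonempty Zariski-open subset of $X^m$.
\end{lemma}
\begin{proof}
Regularity says that finitely many linear maps on $\Ucal^m$ have kernels of the smallest possible dimension $m$. This is a Zariski-open condition. We show that it holds for
\[
E_f=\zeta^{fQ},\qquad Q=\mu^2+\nu^2+(\mu+\nu)^2 .
\]
Use the inner product that averages over $\mathbb{Z}_n^2$. Write $\chi_f=\chi_f^1+\chi_f^2+\chi_f^3$, with $\chi_f^2$ and $\chi_f^3$ of mean zero. The three parts are then orthogonal.

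If any two of $\mu$, $\nu$, $-\mu-\nu$ are taken as coordinates $(\sigma,\tau)$, then $Q=2(\sigma^2+\sigma\tau+\tau^2)$. For $f\ne g$ this gives
\[
|\langle E_f\chi_f^j,E_g\chi_g^k\rangle|\le n^{-1/2}\|\chi_f^j\|\,\|\chi_g^k\|.
\]
For $j\ne k$ the reason is that the Fourier matrix $[\zeta^{2(f-g)\sigma\tau}]$ has norm $\sqrt n$. For $j=k$ it is that the sum over the free coordinate is a quadratic Gauss sum, of modulus $\sqrt n$. Put $W=\sum_fE_f\chi_f$ and $\Sigma=\sum_f\|\chi_f\|^2$. By the Cauchy--Schwarz inequality,
\[
\|W\|^2\ge\big(1-3(m-1)n^{-1/2}\big)\Sigma\ge\Sigma/m .
\]
Suppose that $W$ vanishes outside row $\mu_0$. After subtracting multiples of the indicator of this row from the $\chi_f$, we may assume $\chi_f^1(\mu_0)=0$. Evaluating $W$ on the row then gives
\[
\|W\|^2\le\frac1n\Big(\sum_f\|\chi_f^2\|+\|\chi_f^3\|\Big)^2\le\frac{2m}{n}\Sigma .
\]
Since $2m/n<1/m$, it follows that $\Sigma=0$. Columns are treated in the same way.
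\end{proof}

The next proof compares the tangent spaces at two decompositions. This idea goes back to Terracini's lemma, and is used in this way for secant varieties \cite{Chiantini,Massarenti} and in rigidity theory \cite{Connelly}.

\begin{lemma}\label{le:array}
There is a nonempty Zariski-open set $\Scal\subset X^m$ of regular tuples with the following property. If $E\in\Scal$, $\tilde E\in X^m$ and $\sum_fE_f=\sum_f\tilde E_f$, then $\tilde E$ is a permutation of $E$.
\end{lemma}
\begin{proof}
Let $Y$ be the Zariski closure of the image of the summation map on $X^m$. By \eqref{eq:direct} this map is an immersion at regular tuples, so $\dim Y=\dim X^m$. The non-regular tuples form a set of lower dimension. Remove from $Y$ the closure of their image, as well as the singular points of $Y$. Let $\Scal$ be the preimage of what remains. It is nonempty and Zariski-open, and on $\Scal$ summation is a local biholomorphism to $Y$.

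Let $E$ and $\tilde E$ be as in the statement. Then $\tilde E\in\Scal$ as well. The tangent space of $Y$ at the common sum is
\[
\textstyle\bigoplus_fE_f\Ucal=\bigoplus_g\tilde E_g\Ucal .
\]
The product of $\tilde E_g$ with the indicator of a row lies in this space and vanishes outside that row. Regularity of $E$, applied to each row, gives $\tilde E_g=\sum_f\kappa_{gf}(\mu)E_f$. In the same way the columns give $\tilde E_g=\sum_f\kappa^*_{gf}(\nu)E_f$. By \eqref{eq:direct}, $\kappa_{gf}(\mu)=\kappa^*_{gf}(\nu)$ for all $\mu,\nu$. Hence
\begin{equation}\label{eq:kappa}
\textstyle\tilde E_g=\sum_f\kappa_{gf}E_f
\end{equation}
with a constant matrix $\kappa$. Both tuples are linearly independent, so $\kappa$ is invertible and they span the same $m$-dimensional space $V$.

When $E$ varies in a small neighborhood, $\tilde E$ can be continued holomorphically so that the sums stay equal. Relation \eqref{eq:kappa} persists, with $\kappa$ holomorphic. Differentiate it while only $E_f$ moves, in a direction $E_f\chi$ with $\chi\in\Ucal$. This gives $\kappa_{gf}E_f\chi\in\tilde E_g\Ucal+V$. If $\kappa_{gf}$ and $\kappa_{hf}$ were both nonzero for some $g\ne h$, then \eqref{eq:direct} for $\tilde E$ would imply
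\[
E_f\Ucal\subset(\tilde E_g\Ucal+V)\cap(\tilde E_h\Ucal+V)=V .
\]
This is impossible, as $3n-2>m$. So each column of $\kappa$ has exactly one nonzero entry. That entry is $1$ because the sums agree. Being invertible, $\kappa$ is a permutation matrix.
\end{proof}

We now return to functions of frequency. Consider
\begin{equation}\label{eq:F}
F_f(x_1,x_2)=c_f\,a_f(x_1x_2)\,b_f(x_1)\,b_f(x_2),
\end{equation}
$f=1,\dots,m$, with constants $c_f$ and rational functions $a_f,b_f$ without poles on the unit circle. For $|\xi|=|\eta|=1$, the arrays $F_f(\xi\zeta^\mu,\eta\zeta^\nu)$ are elementary. We call the functions $F_f$ \emph{separated} if these arrays form a tuple in $\Scal$ for some such $\xi,\eta$. Since $\Scal$ is open, the functions remain separated when $a_f(x)$ is replaced by $a_f(xx_3)$, with $x_3$ on the unit circle and close to $1$.

\begin{lemma}\label{le:func}
Let $F_1,\dots,F_m$ be separated.
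\begin{enumerate}
\item If $\tilde F_1,\dots,\tilde F_m$ are of the form \eqref{eq:F} and $\sum_f\tilde F_f=\sum_fF_f$, then they are a permutation of the $F_f$.
\item If rational functions $\chi_f^1,\chi_f^2,\chi_f^3$ satisfy
\[
\textstyle\sum_fF_f\cdot\big[\chi_f^1(x_1)+\chi_f^2(x_2)+\chi_f^3(x_1x_2)\big]=0,
\]
then every bracket is zero and every $\chi_f^j$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
The sampled tuple lies in $\Scal$ for all $(\xi,\eta)$ in an open subset of the torus. At each such point, Lemma~\ref{le:array} gives a permutation $\pi$ with $\tilde F_{\pi(f)}(\xi,\eta)=F_f(\xi,\eta)$. One permutation occurs on a set of positive measure. A rational function that vanishes on such a set is zero, which proves the first claim.

For almost all of these points the grid avoids the poles of the $\chi_f^j$. Then \eqref{eq:direct} shows that every bracket vanishes at $(\xi,\eta)$, and hence identically. Applying $x_1\partial_1-x_2\partial_2$ shows that $x_1(\chi_f^1)'(x_1)=x_2(\chi_f^2)'(x_2)$ is constant. The constant is zero, because the derivative of a rational function has no residues. So $\chi_f^1$ and $\chi_f^2$ are constant, and therefore so is $\chi_f^3$.
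\end{proof}

\section{Uniqueness of the network representation}\label{sec:unique}

\subsection{Introduction}
A static nonlinearity commutes with time shifts, and its input and output can be rescaled. No experiment can resolve these operations.

\begin{defn}[Equivalent systems]
Lur'e systems $(M,\psi)$ and $(\tilde M,\tilde\psi)$ with $m$ nonlinearities are equivalent if there are a permutation $\pi$, nonzero reals $k_f,l_f$ and integers $d_f$ such that, after channel $\pi(f)$ of the second system is renumbered as $f$,
\begin{equation}\label{eq:gauge}
\begin{gathered}
\tilde N=N,\quad \tilde A=AU^{-1},\quad \tilde B=ZB,\quad \tilde D=ZDU^{-1},\\
\tilde\psi_f(k_fs)=l_f\psi_f(s)\quad\text{near }s=0,
\end{gathered}
\end{equation}
where $Z=\diag(k_fq^{-d_f})$ and $U=\diag(l_fq^{-d_f})$.
\end{defn}

\begin{theorem}\label{th:unique}
Let $\Mcal$ satisfy Assumption~\ref{as:main}. For almost all $\theta\in\Theta$ the following holds. A Lur'e system with at most $m$ nonlinearities has the same response as the network at $\theta$ if and only if it has exactly $m$ nonlinearities and is equivalent to $(M(\theta),\psi)$.
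\end{theorem}

The competing system may have any order and any analytic characteristics, and it need not come from a network with the same graph. The proof takes up the remainder of this section.

\subsection{Operating points and kernels}
To deal with characteristics that have no quadratic term, we move the operating point. Fix a real input direction $\rho$. For small real $\eps$, the constant input $r=\eps\rho$ produces a constant solution
\[
\bar s=\eps B(1)\rho+O(\eps^2).
\]
Put $S=\diag(\psi_f'(\bar s_f))$. The deviations from this solution obey the Lur'e system $(M^\eps,\psi^\eps)$ with
\begin{equation}\label{eq:loop}
\begin{aligned}
B^\eps&=(I-DS)^{-1}B,& D^\eps&=(I-DS)^{-1}D,\\
A^\eps&=A(I-SD)^{-1},& N^\eps&=N+ASB^\eps,
\end{aligned}
\end{equation}
and $\psi_f^\eps(s)=\psi_f(\bar s_f+s)-\psi_f(\bar s_f)-S_{ff}s$. For small $\eps$ the matrix $M^\eps$ is stable and $D^\eps$ is strictly proper. The same formulas with $-S$ in place of $S$ recover $M$ from $M^\eps$.

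Let $c_{f,j}=\psi_f^{(j)}(\bar s_f)$ for $j\geq2$, and abbreviate $c_f=c_{f,2}$. For a real output direction $\lambda$, write
\[
a_f=\lambda^\top A_f^\eps,\qquad b_f=B_f^\eps\rho .
\]
Apply the input deviation $\sum_i\tau_i\rho_ix_i^t$, with $|x_i|=1$. In the output, the coefficient of $\tau_1\cdots\tau_j$ is $(x_1\cdots x_j)^t$ times a rational function of $x_1,\dots,x_j$, the $j$-th Volterra kernel. All kernels are determined by the response. The first kernel is $N^\eps(x_1)\rho_1$. Substitution in \eqref{eq:lure} gives the second,
\begin{equation}\label{eq:H2}
\sum_fc_f\,A_f^\eps(x_1x_2)\,[B_f^\eps(x_1)\rho_1]\,[B_f^\eps(x_2)\rho_2].
\end{equation}
For $\rho_i=\rho$ and output $\lambda^\top y$, the third kernel is
\begin{multline}\label{eq:H3}
\sum_fa_f(x_1x_2x_3)\Big[c_{f,3}\,b_f(x_1)b_f(x_2)b_f(x_3)\\
+c_f\sum_{\rm cyc}b_f(x_1)\sum_gc_gD^\eps_{fg}(x_2x_3)\,b_g(x_2)b_g(x_3)\Big],
\end{multline}
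where the cyclic sum runs over the three rotations of $(x_1,x_2,x_3)$. In general, the $j$-th such kernel is
\begin{equation}\label{eq:Hj}
\sum_fc_{f,j}\,a_f(x_1\cdots x_j)\,b_f(x_1)\cdots b_f(x_j)
\end{equation}
plus terms that depend only on $M^\eps$ and the $c_{g,i}$ with $i<j$.

\begin{lemma}\label{le:generic}
Under Assumption~\ref{as:main} there are real vectors $\rho,\lambda$ such that the following hold for almost all $\theta\in\Theta$.
\begin{enumerate}
\item For all sufficiently small $\eps>0$, the functions \eqref{eq:F} formed from $c_f,a_f,b_f$ are separated, and $b_f(1)\ne0$ for every $f$.
\item For $g\ne f$, the row $B_g$ is not of the form $kq^{-d}B_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $a_f^0,b_f^0$ for $a_f,b_f$ at $\eps=0$. Choose $\rho$ and $\lambda$ such that $T_{v_f\Rcal}\rho$, $\lambda^\top T_{\Ccal v_f^*}$ and $b_f^0(1)$ are nonzero at $\theta^0$ for all $f$. Then $b_f^0(1)\neq0$ for almost all $\theta$, and $b_f(1)\ne0$ for small $\eps$.

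Choose $\xi,\eta$ on the unit circle such that the $3n$ points $\xi\zeta^\mu$, $\eta\zeta^\mu$, $\xi\eta\zeta^\mu$ are distinct and different from $1$. Also let them avoid the zeros at $\theta^0$ of $T_{v_f\Rcal}\rho$, $\lambda^\top T_{\Ccal v_f^*}$, $J_f$, $K_f$, and of the two determinants in Assumption~\ref{as:main}.

Since $\varphi_f$ is not linear, $\psi_f''$ vanishes at $0$ to a finite order $e_f\ge0$. Hence
\[
c_f=\eps^{e_f}\big(c_f^0+O(\eps)\big),
\]
where $c_f^0$ is a nonzero constant times $b_f^0(1)^{e_f}$. Consider the rational map
\[
\Phi(\theta)=\big(c_f^0a_f^0(\xi\eta\zeta^\mu),\ b_f^0(\xi\zeta^\mu),\ b_f^0(\eta\zeta^\mu)\big)_{f,\mu}\in\mathbb{C}^{3nm},
\]
extended to complex $\theta$. We claim that its differential at $\theta^0$ is onto.

As $54m^2\ge3n+1$, the numerators of the modules in Assumption~\ref{as:main} can be varied so that the variation $\delta G$ vanishes at $1$ and takes arbitrary values on these edges at the $3n$ points. Such a variation leaves $c_f^0$ unchanged, and $\delta T=T\,\delta G\,T$. At a point $\xi\zeta^\mu$ or $\eta\zeta^\mu$, vary only the edges $(v_f,p_f)$. At this point
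\[
\delta b_g^0=J_g\sum_fT_{i_gp_f}\;\delta G_{p_fv_f}\;T_{v_f\Rcal}\rho ,
\]
which is an invertible linear function of the $m$ values $\delta G_{p_fv_f}$. At a point $\xi\eta\zeta^\mu$, vary only the edges $(p_f^*,v_f^*)$. There
\[
\delta a_g^0=\sum_f\lambda^\top T_{\Ccal v_f^*}\;\delta G_{v_f^*p_f^*}\;T_{p_f^*o_g}K_g
\]
is invertible as well. This proves the claim. Consequently, a nonzero polynomial composed with $\Phi$ is a nonzero rational function, and is nonzero almost everywhere on $\Theta$.

By Lemma~\ref{le:array} there is a nonzero polynomial $\Omega$ in $(\alpha_f,\beta_f,\gamma_f)_f\in\mathbb{C}^{3nm}$ such that the arrays \eqref{eq:elem} form a tuple in $\Scal$ whenever $\Omega\neq0$. Give the entries of $\alpha_f$ weight $e_f$, and all other variables weight zero. Let $\Omega_0$ be the sum of the terms of $\Omega$ of least weight $e$. At the sampled values of $(c_fa_f,b_f,b_f)_f$, the polynomial $\Omega$ equals
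\[
\eps^e\big(\Omega_0(\Phi(\theta))+O(\eps)\big).
\]
Since $\Omega_0(\Phi(\theta))\ne0$ for almost all $\theta$, the first statement follows.

If $B_g=kq^{-d}B_f$, then the values of $b_g^0/b_f^0$ at $\xi,\xi\zeta,\xi\zeta^2$ form a geometric progression. For $g\ne f$ this is a nontrivial polynomial condition on $\Phi(\theta)$, which proves the second statement.
\end{proof}

\subsection{Reconstruction procedure}
\begin{proof}[Proof of Theorem~\ref{th:unique}]
Equivalent systems have the same response, as the substitution $\tilde s=Zs$, $\tilde u=Uu$ shows.

For the converse, let $\theta$ be as in Lemma~\ref{le:generic}, and let $(\tilde M,\tilde\psi)$ have the same response. Add zero channels to it until it has $m$. Choose a ball $\mathcal{B}\subset\ell^\infty$ around $0$ on which both solutions are holomorphic, and take values in discs around $0$ on which the characteristics are holomorphic. Fix $\eps>0$ so small that $\eps\rho\in\mathcal{B}$, that \eqref{eq:loop} applies to both systems, and that Lemma~\ref{le:generic} applies. The two deviation systems have the same kernels. In particular $\tilde N^\eps=N^\eps$.

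\textbf{\textit{Step 1: matching the channels.}} By \eqref{eq:H2} and the first part of Lemma~\ref{le:func}, we can renumber the channels of the second system so that
\[
\tilde c_f\tilde a_f(x_1x_2)\tilde b_f(x_1)\tilde b_f(x_2)=c_fa_f(x_1x_2)b_f(x_1)b_f(x_2).
\]
The right-hand side is nonzero, so no zero channel was added. For the ratio $h=\tilde b_f/b_f$, the product $h(x_1)h(x_2)$ depends only on $x_1x_2$. Hence $h$ has no zeros or poles in $\mathbb{C}\setminus\{0\}$, and $h(x)=k_fx^{-d_f}$ with $k_f$ real and nonzero. With $l_f=\tilde c_fk_f^2/c_f$ we obtain $\tilde a_f=l_f^{-1}x^{d_f}a_f$.

Define $Z$ and $U$ from these numbers, and change variables in the second deviation system:
\[
\hat A=\tilde A^\eps U,\qquad \hat B=Z^{-1}\tilde B^\eps,\qquad \hat D=Z^{-1}\tilde D^\eps U,
\]
and $\hat\psi_f(s)=l_f^{-1}\tilde\psi_f^\eps(k_fs)$. The new system need not be causal. But its operators are bounded on $\ell^\infty$, it has the same response, and \eqref{eq:H2}--\eqref{eq:Hj} remain valid for it. The diagonal of $\hat D$ is strictly proper. By construction $\hat a_f=a_f$, $\hat b_f=b_f$ and $\hat c_f=c_f$.

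\textbf{\textit{Step 2: the matrices $A$ and $B$.}} Compare \eqref{eq:H2} for the two systems with $\rho_1=\rho_2=\rho$. For each output component $i$,
\[
\sum_fF_f\cdot\frac{A^\eps_{if}-\hat A_{if}}{a_f}(x_1x_2)=0 .
\]
The second part of Lemma~\ref{le:func} gives $\hat A=A^\eps$. Taking instead $\rho_1=\rho$, an arbitrary $\rho_2$ and the output $\lambda^\top y$, we get
\[
\sum_fF_f\cdot\frac{(B_f^\eps-\hat B_f)\rho_2}{b_f}(x_2)=0 .
\]
Hence $\hat B=B^\eps$.

\textbf{\textit{Step 3: the matrix $D$.}} Let $\Delta=D^\eps-\hat D$ and
\[
Q_f(x_1,x_2)=\sum_gc_g\Delta_{fg}(x_1x_2)\,b_g(x_1)b_g(x_2).
\]
Fix $x_3$ on the unit circle and close to $1$. The difference of the two kernels \eqref{eq:H3} is zero, and can be arranged as
\begin{multline*}
\sum_fc_fa_f(x_1x_2x_3)\,b_f(x_1)b_f(x_2)\\
\cdot\Big[\frac{Q_f(x_1,x_3)}{b_f(x_1)}+\frac{Q_f(x_2,x_3)}{b_f(x_2)}+\chi_f(x_1x_2)\Big]=0,
\end{multline*}
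where
\[
\chi_f(x)=\frac{c_{f,3}-\hat c_{f,3}}{c_f}\,b_f(x_3)+\sum_g\frac{c_ga_g(xx_3)\,b_g(x_3)\Delta_{gf}(x)}{a_f(xx_3)} .
\]
The factors in front of the brackets are separated. By Lemma~\ref{le:func}, $Q_f(x_1,x_3)/b_f(x_1)$ does not depend on $x_1$. This holds for all $x_3$ on an arc, and therefore identically. Since $Q_f$ is symmetric, it follows that $Q_f(x_1,x_2)=\kappa_fb_f(x_1)b_f(x_2)$ for a constant $\kappa_f$. With the Kronecker symbol $\delta_{fg}$, this reads
\[
\sum_gF_g\cdot\frac{c_g\Delta_{fg}-\kappa_f\delta_{fg}}{c_ga_g}(x_1x_2)=0 .
\]
By Lemma~\ref{le:func} again, $\Delta$ is a constant diagonal matrix. Its diagonal is strictly proper, so $\Delta=0$.

\textbf{\textit{Step 4: the characteristics.}} Let $j\geq3$, and suppose that $\hat c_{f,i}=c_{f,i}$ for all $f$ and all $i<j$. Compare the $j$-th kernels at $x_3=\dots=x_j=1$. By \eqref{eq:Hj},
\[
\sum_fF_f\cdot\frac{c_{f,j}-\hat c_{f,j}}{c_f}\,b_f(1)^{j-2}=0 .
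\]
As $b_f(1)\ne0$, Lemma~\ref{le:func} gives $\hat c_{f,j}=c_{f,j}$. By induction and analyticity, $\hat\psi_f=\psi_f^\eps$. Thus the two deviation systems satisfy \eqref{eq:gauge}.

\textbf{\textit{Step 5: return to the origin.}} By uniqueness of small solutions, $\tilde s(r)-Zs(r)$ is independent of $r$ in a neighborhood of $\eps\rho$. This map is holomorphic on $\mathcal{B}$ and vanishes at $r=0$, so it vanishes on all of $\mathcal{B}$. In particular, the operating point of $\tilde s_f$ is $k_f\bar s_f$.

Step 4 now says that $\tilde\psi_f(k_fs)-l_f\psi_f(s)$ is affine near $s=\bar s_f$. This function is holomorphic on a disc containing $0$ and $\bar s_f$, and it vanishes at $0$ together with its derivative. It is therefore zero. Differentiating at $\bar s_f$ gives $\tilde S=USZ^{-1}$. Finally, apply \eqref{eq:loop} with $-S$ to $M^\eps$, and with $-\tilde S$ to $\tilde M^\eps$. This operation preserves the matrix relations in \eqref{eq:gauge}, which therefore hold for $M$ and $\tilde M$.
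\end{proof}

\section{Allocating excitation signals and sensors}\label{sec:allo}
Within a network model set the characteristics are known, and this restricts the transformations \eqref{eq:gauge}.

\begin{defn}[Scale-distinct characteristics]
The characteristics are scale-distinct if an identity $\psi_g(ks)=l\psi_f(s)$ near $s=0$, with nonzero reals $k,l$, is possible only for $g=f$ and $k=l=1$.
\end{defn}

\begin{theorem}\label{th:equiv}
Let $\Mcal$ satisfy Assumption~\ref{as:main}. For almost all $\theta\in\Theta$, the following hold for every model in $\Mcal_\infty$, where $\tilde T^+$ denotes the response of its augmented network.
\begin{enumerate}
\item Suppose that the characteristics are scale-distinct, or that $\Ical\subset\Ccal$. Then the model has the same response as the network at $\theta$ if and only if $\tilde T^+=T^+(\theta)$.
\item Suppose that no $\psi_f$ is a monomial. Among the models with the same response as the network at $\theta$, the matrix $\tilde T^+$ takes at most $2^m m!$ values.
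\end{enumerate}
In the first case, $\Mcal$ is generically identifiable in $\Mcal$ (in $\Mcal_\infty$) if and only if the linear model set $\Mcal^+$ is generically identifiable in $\Mcal^+$ (in $\Mcal^+_\infty$).
\end{theorem}
\begin{proof}
If $\tilde T^+=T^+$, then $\tilde M=M$ and the responses agree. Conversely, if they agree, then Theorem~\ref{th:unique} gives \eqref{eq:gauge}. In the original numbering,
\begin{equation}\label{eq:rel}
\tilde B_{\pi(f)}=k_fq^{-d_f}B_f,\qquad \tilde A_{\pi(f)}=l_f^{-1}q^{d_f}A_f,
\end{equation}
and $\psi_{\pi(f)}(k_fs)=l_f\psi_f(s)$.

We first show that $\pi$ determines the shifts. Let $\mathrm{rd}(\cdot)$ denote the smallest relative degree of the entries of a transfer vector. By Cramer's rule, each entry of $A_f$ or $B_f$ has the form
\[
\frac{1}{\det(I-G_\ell)}\sum_{\mathcal{E}}n_{\mathcal{E}}(q)\prod_{(i,j)\in\mathcal{E}}G_{ji}(q).
\]
Here $\mathcal{E}$ runs over sets of parametrized edges, the $n_{\mathcal{E}}$ are fixed, and the determinant has relative degree zero. Throughout $\Mcal_\infty$, the relative degree of this entry is at least $\min_{\mathcal{E}}(\mathrm{rd}(n_{\mathcal{E}})+|\mathcal{E}|)$. If this minimum is finite, the coefficient of that order is a nonzero polynomial in the first numerator coefficients of the modules. So the bound is attained for almost all $\theta$. For such $\theta$, \eqref{eq:rel} implies
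\[
\mathrm{rd}(B_f)+d_f\ge\mathrm{rd}(B_{\pi(f)}),\quad \mathrm{rd}(A_f)-d_f\ge\mathrm{rd}(A_{\pi(f)}).
\]
Summing over $f$ gives $\sum_fd_f=0$, and forces equality in each inequality. Hence
\begin{equation}\label{eq:d}
d_f=\mathrm{rd}(B_{\pi(f)})-\mathrm{rd}(B_f).
\end{equation}

If the characteristics are scale-distinct, then $\pi$ is the identity and $k_f=l_f=1$. By \eqref{eq:d}, $d_f=0$, and so $\tilde M=M$.

If $\Ical\subset\Ccal$, then $B_f$ is $J_f$ times a row of $N$, so $\tilde B=B$. By \eqref{eq:rel} and the second part of Lemma~\ref{le:generic}, $\pi$ is the identity. Then $k_f=1$ and $d_f=0$, and $\psi_f=l_f\psi_f$ gives $l_f=1$. Again $\tilde M=M$.

Finally, suppose that each $\psi_f$ has nonzero Taylor coefficients of two orders $j<j'$. For a given $\pi$, comparing these coefficients determines $k_f^{j'-j}$. This leaves at most two real values for $k_f$, each of which determines $l_f$. Together with \eqref{eq:d} this proves the bound.
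\end{proof}

Under the conditions of the first part, every identifiability test for linear networks thus applies to \eqref{eq:net}, with $\Ocal$ counted as excited and $\Ical$ as measured. We spell out two cases. The first is the full measurement setting of \cite{Dreef}, where no restriction on the characteristics beyond Definition~\ref{de:model} is needed. Let $\Pcal_j$ be the set of nodes $i$ for which $G_{ji}$ is parametrized.

\begin{corollary}\label{co:full}
Let all nodes be measured, and let Assumption~\ref{as:main} hold. Then $\Mcal$ is generically identifiable in $\Mcal_\infty$ if and only if $T_{\Pcal_j\Rcal^+}$ generically has full row rank for every $j$.

Suppose in addition that every submatrix of $[\,G_\ell-I\ \ I_{\star\Rcal^+}]$ that does not depend on $\theta$ has rank equal to its structural rank. Then this condition is equivalent to
\begin{equation}\label{eq:path}
b_{\Rcal\cup\Ocal\to\Pcal_j}=|\Pcal_j|\quad\text{for all }j
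\end{equation}
in the graph of $G_\ell$.
\end{corollary}
\begin{proof}
We have $\tilde T^+-T^+=\tilde T(\tilde G-G)T_{\star\Rcal^+}$. By Theorem~\ref{th:equiv}, for almost all $\theta$ the responses agree exactly when $(\tilde G-G)T_{\star\Rcal^+}=0$. The rank condition then forces $\tilde G=G$. If it fails for some $j$, multiply a rational left null vector by a scalar filter that makes it stable, strictly proper and small. Adding it to row $j$ of $G$ gives a different model in $\Mcal_\infty$ with the same response.

For independently parametrized modules and under the structural rank assumption, the generic rank of a submatrix of $T$ with columns in $\Rcal^+$ equals the maximum number of vertex-disjoint paths from its columns to its rows \cite{Shi}. This gives \eqref{eq:path}.
\end{proof}

For allocation, one first places enough signals to meet the second condition of Assumption~\ref{as:main}, which remains true when more signals are added. One then runs the algorithm of \cite{Dreef}, or any other method that achieves \eqref{eq:path}, with the nodes in $\Ocal$ marked as excited. A SIMUG with a root in $\Ocal$ needs no signal.

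The second case shows that the number of physical instruments need not grow with the network.

\begin{corollary}\label{co:one}
Let Assumption~\ref{as:main} hold, and let the characteristics be scale-distinct. If every parametrized edge starts in $\Rcal\cup\Ocal$ and ends in $\Ccal\cup\Ical$, then $\Mcal$ is generically identifiable in $\Mcal_\infty$.
\end{corollary}
\begin{proof}
In this situation
\[
\tilde T^+-T^+=\tilde T_{\Ccal^+\Ccal^+}(\tilde G-G)_{\Ccal^+\Rcal^+}T_{\Rcal^+\Rcal^+}.
\]
The outer factors are principal submatrices, and hence nonsingular. The claim follows from Theorem~\ref{th:equiv}.
\end{proof}

\section{Example}\label{sec:example}
We return to the plant of Section~\ref{sec:motiv}, with $\Rcal=\{o_1\}$ and $\Ccal=\{i_1\}$. Suppose that $J_f(1)\ne0$, and that the entries in the first row and the first column of $P$ have $n_b\ge54m^2$. Assumption~\ref{as:main} holds with the edges $(v_f,p_f)=(o_1,i_f)$ and $(p_f^*,v_f^*)=(o_f,i_1)$. Indeed, the matrices and vectors in its first two conditions are principal submatrices of $T$, except for the static gain. That gain is nonzero for almost all $\theta$, because $T_{\Ical\Ocal}(1)$ is a rational function of $P(1)$ that equals $P(1)$ to first order.

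Take smooth saturations with distinct offsets $\sigma_f>0$,
\[
\varphi_f(s)=\tanh(s+\sigma_f)-\tanh\sigma_f .
\]
The poles of $\psi_f$ are $-\sigma_f+\mathrm{i}\pi(\mathbb{Z}+\frac12)$. Comparing these sets shows that the characteristics are scale-distinct. By Corollary~\ref{co:one}, all $m^2$ entries of $P$ are generically identifiable from one excitation signal and one sensor. With linear controllers, identifiability in $\Mcal_\infty$ needs $m$ of each.

If all controllers are identical, with $\varphi_f=\tanh$, then $k_f=l_f=\pm1$, and \eqref{eq:d} gives $d_f=0$. The same experiment then generically determines $P$ up to a signed permutation of the loops. Such a permutation is invisible whenever it leaves the first loop unchanged. Thus the first part of Theorem~\ref{th:equiv} needs some condition that excludes symmetries.

The order in Assumption~\ref{as:main} must grow with $m$. To see this, let one excited node feed $i_1,\dots,i_m$ through finite impulse response modules $B_f$ with $n_b<m$ coefficients. Take $\varphi_f(s)=s^2$, $J_f=1$ and $K_f=q^{-1}$. Connect each $o_f$ to a common sink by a parametrized module, and measure all nodes. The augmented network is identifiable. However, the $m$ products $B_f(x_1)B_f(x_2)$ are combinations of the $n_b$ functions $x_1^{-j}+x_2^{-j}$, $0\le j<n_b$, with coefficients rational in $x_1x_2$. The signals at the nodes $o_f$ therefore satisfy a nontrivial linear time-invariant relation for every input, and the modules into the sink are not identifiable in $\Mcal_\infty$. The smallest admissible bound on $n_b$ thus lies between $m$ and $54m^2$.

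\section{Conclusion}
We have determined what the noise-free response of a dynamic network with analytic nonlinear fixed modules generically reveals, provided that these modules are reached and observed through separate parametrized modules of high order. Up to scaling, shifting and relabeling, each such module supplies one excitation and one sensor. If the characteristics are scale-distinct or their inputs are measured, identifiability is equivalent to that of an augmented linear network, and the existing allocation methods carry over. The results concern uniqueness only. They do not bound the variance of estimates based on higher-order kernels, and they do not cover process noise or non-analytic characteristics such as hard saturation.

\end{document}
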